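# Adaptive Lasso for Cox's Model without Complete Cases

Claude

*Autonomous unpublished manuscript*

## Summary

We study variable selection for Cox's proportional hazards model when no subject need be fully observed, even on the $q$ important covariates among $d$. No model is fitted to the covariates. We assume that they are bounded, sub-Gaussian and well conditioned, that the coefficient vector has bounded Euclidean norm, and that each covariate in turn is recorded with a known conditional probability of at least a fixed $p>0$. A corrected pairwise loss then gives squared error of order $q\log(nd)/n$, whenever this tends to zero. If $q\log(nd)=o(n^{1/2})$ and the nonzero coefficients are not too small, a convex adaptive Lasso step selects the true model and is root-$n$ asymptotically normal, with variance bounded in $q$ and $d$. We also determine the exponential cost of missingness. For many small effects of Euclidean norm $b$, with entries recorded independently with probability $p$, our asymptotic variance is at most a constant times $p^{-3}\exp\{b^2(1-p)/(8p)\}$. For $p\le 1/2$, no estimator avoids this exponential factor uniformly over covariate distributions.

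*Some key words*: Adaptive Lasso; Information bound; Nonmonotone missing data; Proportional hazards model; Variable selection.

## 1. Introduction

Cox's (1972) model specifies the hazard of a subject with covariate vector $z\in\mathbb R^d$ as
$$h(t|z)=h_0(t)\exp(\beta_0^{\rm T}z),\tag{1}$$
with $h_0$ unknown. Suppose that only $q$ components of $\beta_0$ are nonzero. For fixed $d$, Zhang & Lu (2007) showed that the adaptive Lasso (Zou, 2006) finds these components by convex optimisation and estimates them as if their positions were known. Bradic et al. (2011) and Huang et al. (2013) developed penalised partial likelihood for $d$ much larger than the sample size $n$.

This theory needs complete covariates. In their analysis of the Mayo Clinic trial, Zhang & Lu kept the 276 of 312 patients who had no missing values, and they closed by pointing to studies with far more covariates than patients. In such studies the same restriction may leave nobody. If entries are recorded independently with probability $p<1$, then even an oracle who knows the important variables expects only $np^q$ complete records. Once $q/\log n\to\infty$, with probability tending to one there are none.

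Existing methods for Cox's model take one of two routes. Estimating equations rely on complete records, whose probability is assumed to be bounded away from zero (Lin & Ying, 1993; Robins et al., 1994; Wang & Chen, 2001; Qi et al., 2005). Likelihood and imputation methods instead model the covariates (Chen & Little, 1999). The second route includes the penalised procedure of Garcia et al. (2010) and the diverging-dimension theory of Zhang & Li (2026). Least squares needs neither route, because it depends only on pairwise moments (Loh & Wainwright, 2012). In contrast, $\exp(\beta_0^{\rm T}z)$ involves all $q$ variables jointly.

We show that, under the conditions of §2, Cox's model needs neither route. The cost of missing data is governed by $\|\beta_0\|^2$, and not by $q$ or $d$. To our knowledge this gives the first variable selection and root-$n$ inference for (1) with neither complete cases nor a covariate model. For many small effects and independent deletion we prove upper and lower bounds with the same exponent.

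The closest earlier idea is due to Goel et al. (2019), who used a product-form unbiased estimator to learn Ising models with independently deleted entries. Their guarantees are exponential in the $L_1$ norm of the coefficients, which here can be of order $q^{1/2}$. We use the same product, but control it through the Euclidean norm and allow censoring and dependent missingness.

## 2. Estimation with Incomplete Covariates

Subjects $i=1,\ldots,n$ are independent and identically distributed. The failure time $T_i$ follows (1) and is independent of the censoring time $C_i$ given $z_i=(z_{i1},\ldots,z_{id})^{\rm T}$. We observe $\tilde T_i=\min(T_i,C_i)$, $\delta_i=I(T_i\le C_i)$, indicators $R_{ij}$, and those $z_{ij}$ for which $R_{ij}=1$. Let $\mathcal F_{ij}$ be generated by $z_i,\tilde T_i,\delta_i,R_{i1},\ldots,R_{ij}$, and define
$$p_{ij}={\rm pr}(R_{ij}=1\mid\mathcal F_{i,j-1}),\qquad \Delta_{il}=\delta_iI(\tilde T_l>\tilde T_i),\qquad x=z_2-z_1 .$$
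Write $S$ for the support of $\beta_0$, with $q=|S|\ge1$, and $\|\cdot\|$ for the Euclidean norm. Everything may change with $n$ except the constants $K\ge1$ and $p>0$ in the following conditions.

(A) $p_{ij}\ge p$, and the value of $p_{ij}$ is known whenever $R_{ij}=1$.

(B) $|z_{ij}|\le1$, $\|\beta_0\|\le K$, and $E\exp(u^{\rm T}x)\le K\exp(K\|u\|^2)$ for all $u\in\mathbb R^d$.

(C) $E\{\Delta_{12}(u^{\rm T}x)^2\}\ge\|u\|^2/K$ for all $u\in\mathbb R^d$.

Condition (A) asks for positivity one covariate at a time. The decision to record a covariate may depend on the outcome, on earlier decisions and on earlier recorded values, much as in Robins & Gill (1997). We put $\kappa=(1-p)/p$.

Condition (C) follows from familiar assumptions. Suppose that ${\rm pr}(C_1\ge t_0|z_1)$, ${\rm pr}(T_1<t_0)$ and the eigenvalues of ${\rm var}(z_1)$ are all at least $c$. When $T_1<t_0\le\min(C_1,C_2)$ we have $\Delta_{12}+\Delta_{21}=1$ almost surely. By symmetry, the left side of (C) is therefore at least $c^4\|u\|^2/2$.

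For a real or complex vector $a$, define
$$\mathcal E_i(a)=\prod_{j=1}^d\Big\{1+\frac{R_{ij}}{p_{ij}}(e^{a_jz_{ij}}-1)\Big\}.\tag{2}$$
This is observable, and its conditional mean given $\mathcal F_{i0}$ is $\exp(a^{\rm T}z_i)$. A covariate with a small coefficient contributes a factor close to one, whether or not it is recorded.

The logarithm in the partial likelihood would destroy this unbiasedness. We therefore use the pairwise loss $\Delta_{12}\exp(\beta^{\rm T}x/2)$, a censored version of the exponential loss of boosting (Friedman et al., 2000). Lemma 2 shows that its expectation is minimised at $\beta_0$. Substituting (2) gives a corrected loss in the spirit of Nakamura (1992).

## 3. Adaptive Lasso Estimation

### 3·1. *The estimator*

Let $\iota=\sqrt{-1}$, and let $\xi$ be an auxiliary symmetric random variable with a fixed law on finitely many values. Define
$$F_{il}(a)=\Delta_{il}\mathcal E_i(-a)\mathcal E_l(a),\qquad Q_{il}(\beta;\alpha)=E_\xi F_{il}(\beta/2+\iota\xi\alpha).$$
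The function $Q_{il}$ is real, with expectation
$$Q(\beta;\alpha)=E\{\Delta_{12}\,w(\alpha^{\rm T}x)\exp(\beta^{\rm T}x/2)\},\qquad w(y)=E\cos(\xi y).\tag{3}$$
The symbol $\nabla$ denotes differentiation in $\beta$ with $\alpha$ fixed. We require $E\xi^2\le c_0$, where $c_0$ is given in Lemma 2 and depends only on $K$. The choice $\xi=0$ suffices for every result except Theorem 3(ii).

From the first $n_1$ subjects we compute a sparse initial estimator $\tilde\beta$, as described in §4·1. Let $J$ be its support. Let $\hat g$ and $\hat G$ be the averages of $\nabla Q_{il}(\tilde\beta;\tilde\beta)$ and $\nabla^2Q_{il}(\tilde\beta;\tilde\beta)$ over ordered pairs of the other $n_2=n-n_1$ subjects, restricted to $J$. The adaptive Lasso estimator $\hat\beta$ minimises
$$\hat g^{\rm T}(\beta-\tilde\beta)+\tfrac12(\beta-\tilde\beta)^{\rm T}\hat G(\beta-\tilde\beta)+\lambda\sum_{j\in J}\tau_j|\beta_j|,\qquad \tau_j=\big(|\tilde\beta_j|^{-1}-\lambda^{-1/2}\big)_+,\tag{4}$$
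over vectors supported on $J$. If $\hat G$ is not positive definite we set $\hat\beta=\tilde\beta$.

The quadratic approximation follows Zhang & Lu (2007) and Wang & Leng (2007). The weights are those of Zhang & Lu, shifted so that large coefficients are unpenalised, as in Zou & Li (2008).

### 3·2. *Theoretical properties of the estimator*

Put $r_n=\{q\log(nd)/n_1\}^{1/2}$. The first result concerns the initial estimator, tuned as in §4·2.

THEOREM 1. *Assume* (A)–(C) *and $r_n\to0$. There is a constant $C$, depending only on $K$ and $p$, such that with probability tending to one*
$$\|\tilde\beta-\beta_0\|\le Cr_n,\qquad |J|\le Cq .$$
*This remains true if the $p_{ij}$ are replaced by estimates fitted on independent data, provided that, with probability tending to one, $|p_{ij}/\hat p_{ij}-1|\le K\{\log(nd)/n_1\}^{1/2}$ uniformly in $j$ and in the subject's data.*

With $n_1=n$ and $d\ge n$, this is the order that Huang et al. (2013) obtain from complete data. Unknown constant recording rates are covered by using frequencies from $n_1$ other subjects, after enlarging $K$ if necessary.

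For the limit distribution, let $G=\nabla^2Q(\beta_0;\beta_0)$ and let $\omega\in\mathbb R^q$ be a unit vector. Let $u$ equal $G_{SS}^{-1}\omega$ on $S$ and zero elsewhere. With derivatives taken at $(\beta_0;\beta_0)$, define
$$\varphi_1=E\{u^{\rm T}(\nabla Q_{12}+\nabla Q_{21})\mid\mathcal F_{1d}\},\qquad \nu_n^2=E\varphi_1^2 .$$

THEOREM 2. *Assume* (A)–(C), *$n_1=o(n)$, $n^{1/2}r_n^2\to0$, $r_n^2=o(\lambda)$ and $\min_{j\in S}|\beta_{0j}|\ge2\lambda^{1/2}$. Then:*

(i) *(Sparsity) with probability tending to one, $\hat G$ is positive definite and $\hat\beta$ has support $S$;*

(ii) *(Asymptotic normality) $n^{1/2}\omega^{\rm T}(\hat\beta_S-\beta_{0S})/\nu_n\to N(0,1)$ in distribution, and $\nu_n$ is bounded away from zero and infinity;*

(iii) *(Standard errors) the estimator* (5) *below satisfies $\hat\nu_n/\nu_n\to1$ in probability.*

A suitable $n_1$ exists whenever $q\log(nd)=o(n^{1/2})$. Coefficients of order $q^{-1/2}$ then admit a suitable $\lambda$. For example, the theorem covers $q=n^{0.49}$, $d=n^{10}$ and half of the entries deleted. The next result shows how the variance depends on $p$.

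THEOREM 3. *Assume* (A)–(C). *There is a constant $C$, depending only on $K$, with the following properties.*

(i) *If $\xi=0$, then*
$$\nu_n^2\le Cp^{-2}\prod_{j\in S}\{1+\kappa(e^{|\beta_{0j}|/2}-1)^2\}.$$

(ii) *Suppose that $p_{ij}\equiv p$, $\|\beta_0\|\le b\le K$ and $\max_j|\beta_{0j}|\to0$. For a choice of $\xi$ depending only on $K$, $p$ and $b$,*
$$\limsup_{n\to\infty}\nu_n^2\le Cp^{-3}\exp(\kappa b^2/8).$$

Take 100 coefficients equal to $0.1$ and $p_{ij}\equiv0.8$. A subject is complete on the important variables with probability $2\times10^{-10}$, whereas the product in (i) is $1.07$.

For small coefficients that product is about $\exp(\kappa\|\beta_0\|^2/4)$, and averaging over $\xi$ halves the exponent. It cannot be reduced further.

THEOREM 4. *Fix $b>0$ and $p\le1/2$. Let $p_{ij}\equiv p$, $q\to\infty$, $q=o(n)$ and $d\ge q$. There are constants $K$ and $c>0$, depending only on $b$, and for all large $n$ two models with the following properties.*

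(i) *Both satisfy* (A)–(C) *and have $S=\{1,\ldots,q\}$, with nonzero coefficients in $[bq^{-1/2}/2,\;bq^{-1/2}]$. They differ only in $\beta_{01}$ and in the covariate distribution.*

(ii) *Every estimator $\check\beta_1$ satisfies, under at least one of them,*
$${\rm pr}\{n(\check\beta_1-\beta_{01})^2\ge c\exp(\kappa b^2/8)\}\ge1/4 .$$

When $q\log(nd)=o(n^{1/2})$, Theorems 2 and 3(ii) apply to both models. Thus, as $n\to\infty$, the best worst-case order of the squared error over this class is
$$n^{-1}\exp\{\kappa b^2/8+O(\log p^{-1})\}.$$
The lower bound holds even for an oracle who knows the support, the baseline hazard and every other coefficient. Theorems 1–3 are proved in Appendix 1, and Theorem 4 in Appendix 2.

## 4. Computational Algorithm

### 4·1. *The optimisation routine*

The corrected sample loss need not be convex. We therefore take gradient steps on fresh subjects, so that only the curvature of its expectation matters. Robust gradient estimates were combined with thresholding by Liu et al. (2019). Given constants $\gamma$, $\rho$ and $\Lambda$, the routine is as follows.

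*Step* 1. Set $k=0$, $\beta_{[0]}=0$ and $B=\lceil16\log(nd)\rceil$.

*Step* 2. From the unused subjects among the first $n_1$, form $B$ groups, each of $\lceil\rho^{-2k}\rceil$ pairs, with no subject used twice. If too few remain, stop and return $\tilde\beta=\beta_{[k]}$.

*Step* 3. Average $\nabla Q_{il}(\beta_{[k]};0)$ within each group. Let $g_{[k]}$ be the componentwise median of these averages.

*Step* 4. Soft-threshold $\beta_{[k]}-\gamma g_{[k]}$ at level $\gamma\Lambda\rho^k$, and project on to $\{\|\beta\|\le K\}$ to obtain $\beta_{[k+1]}$. Increase $k$ by one and return to Step 2.

These steps take $O(nd)$ operations, since the gradient of (2) can be found from forward and backward partial products. With probability tending to one, (4) is then a strictly convex weighted Lasso in $O(q)$ variables. The modified shooting algorithm of Zhang & Lu (2007) applies to it directly.

### 4·2. *Variance estimation and parameter tuning*

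Restrict all vectors to the support $\hat S$ of $\hat\beta$. Summing over the last $n_2$ subjects, with derivatives taken at $(\tilde\beta;\tilde\beta)$, put
$$\psi_i=\frac1{n_2-1}\sum_{l\ne i}(\nabla Q_{il}+\nabla Q_{li}),\qquad \hat\nu_n^2=\frac1{n_2}\sum_i(\omega^{\rm T}\hat G_{\hat S\hat S}^{-1}\psi_i)^2.\tag{5}$$

The theory uses $\gamma=1/c_2$ and $\rho=1-c_1/(2c_2)$, where $c_1$ and $c_2$ are the curvature bounds of Lemma 2. The constant $\Lambda$ must be sufficiently large in terms of $K$ and $p$. None of these three constants depends on $q$.

## 5. Discussion

Under (A)–(C), the absence of complete records does not prevent selection or root-$n$ inference in Cox's model. The factor $p^{-q}$ paid by complete-case analysis under independent deletion is replaced by one that stays bounded as covariates are added.

The results have several limits. Theorem 2 requires known recording probabilities, and only Theorem 1 covers estimated ones. The pairwise loss is not claimed to be efficient, even with complete data, and a factor $p^{-3}$ separates Theorems 3(ii) and 4. Those two theorems let $n$ grow with $p$ fixed. Finally, the tuning constants are theoretical, and we have not studied numerical performance.

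## Appendix 1

### *Proofs of Theorems 1–3*

We write $\|\cdot\|_2$ and $\|\cdot\|_4$ for the $L^2$ and $L^4$ norms of random variables. With $\epsilon_{ij}=R_{ij}/p_{ij}-1$, we have $\mathcal E_i(a)=\exp(a^{\rm T}z_i)P_i(a)$, where
$$P_i(a)=\prod_j\{1+\epsilon_{ij}(1-e^{-a_jz_{ij}})\}.$$
Hence $F_{12}(a)=\Delta_{12}\exp(a^{\rm T}x)P_1(-a)P_2(a)$.

LEMMA 1. *Assume* (A) *and* (B). *Let $a\in\mathbb C^d$ with $\|a\|\le r$. The following hold with $C$ depending only on $K$, $p$ and $r$.*

(i) *$E\{P_i(a)|\mathcal F_{i0}\}=1$ and $E\{|P_i(a)|^2|\mathcal F_{i0}\}\le\prod_j\{1+\kappa(e^{|a_j|}-1)^2\}$.*

(ii) *$F_{12}(a)$ and its derivatives of order at most three along unit vectors have $L^4$ norm at most $C$.*

(iii) *Let $\hat F_{12}$ use probabilities with $|p_{ij}/\hat p_{ij}-1|\le\vartheta$, where $\vartheta s^{1/2}\le1/2$. If $a$ and a unit vector $v$ each have at most $s$ nonzero components, then $\|\partial_v\hat F_{12}(a)-\partial_vF_{12}(a)\|_4\le C\vartheta s^{1/2}$.*

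*Proof.* Given $\mathcal F_{i,j-1}$, the variable $\epsilon_{ij}$ has mean zero, variance at most $\kappa$ and modulus at most $1/p$. Also $m_j=1-e^{-a_jz_{ij}}$ is $\mathcal F_{i0}$-measurable, with $|m_j|\le e^{|a_j|}-1\le e^r|a_j|$. Conditioning successively for $j=d,\ldots,1$ proves (i).

For bounded complex $y$ we have $|1+y|^4\le1+4\,{\rm Re}\,y+C|y|^2$. The same conditioning gives
$$E\{|P_i(a)|^4\mid\mathcal F_{i0}\}\le\exp(C\|a\|^2).$$
Independence of the subjects and (B) now bound $\|F_{12}(a)\|_4$. Since $F_{12}$ is entire, Cauchy's formula on a unit polydisc and Minkowski's inequality bound its derivatives, using $r+3$ in place of $r$. This proves (ii).

For (iii), replace $\epsilon_{ij}$ by $\epsilon_{ij}+\zeta R_{ij}(1/\hat p_{ij}-1/p_{ij})$, so that $\zeta=0$ and $\zeta=1$ give $F_{12}$ and $\hat F_{12}$. For complex $\zeta$ with $|\zeta|\le1/(\vartheta s^{1/2})$, the fourth power of the modulus of the $j$th factor of $P_i$ is at most
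$$1+4\epsilon_{ij}\,{\rm Re}\,m_j+C|a_j|^2+Cs^{-1/2}|a_j| .$$
The $L^4$ bound therefore persists for bounded vectors with at most $2s$ nonzero components. Cauchy's formula shows that $\partial_\zeta\partial_v$ of the modified function has $L^4$ norm at most $C\vartheta s^{1/2}$ for $0\le\zeta\le1$. Integration over $\zeta$ completes the proof. □

LEMMA 2. *Assume* (A)–(C). *Then $\nabla Q(\beta_0;\alpha)=0$ for every $\alpha$. There are positive constants $c_0\le1$ and $c_1<c_2$, depending only on $K$, such that the eigenvalues of $\nabla^2Q(\beta;\alpha)$ lie in $[c_1,c_2]$ whenever $\|\beta\|,\|\alpha\|\le K$ and $E\xi^2\le c_0$.*

*Proof.* Equation (3) follows from Lemma 1(i). Put $\eta_i=\beta_0^{\rm T}z_i$. By (1), $E(\Delta_{12}|z_1,z_2)=e^{\eta_1}\Gamma$, where
$$\Gamma=\int{\rm pr}(\tilde T_1\ge t|z_1)\,{\rm pr}(\tilde T_2\ge t|z_2)\,h_0(t)\,dt$$
is symmetric in $(z_1,z_2)$. Thus
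$$2\nabla Q(\beta_0;\alpha)=E\{x\,w(\alpha^{\rm T}x)e^{(\eta_1+\eta_2)/2}\Gamma\}=0,$$
because the integrand changes sign when the subjects are exchanged.

The upper eigenvalue bound follows from (B) and $|w|\le1$. For a unit vector $v$, the Cauchy–Schwarz inequality gives
$$E\{\Delta_{12}(v^{\rm T}x)^2e^{\beta^{\rm T}x/2}\}\ge\frac{[E\{\Delta_{12}(v^{\rm T}x)^2\}]^2}{E\{(v^{\rm T}x)^2e^{-\beta^{\rm T}x/2}\}},$$
which is bounded below by (B) and (C). Since $|1-w(y)|\le y^2E\xi^2/2$, inserting $w$ changes the left side by at most a constant times $E\xi^2$. The lower bound follows for small enough $c_0$. □

*Proof of Theorem* 1. If the probabilities are estimated, condition on the data used to fit them. Put
$$\Lambda_k=\Lambda\rho^k,\qquad A=4/c_1,\qquad s=\lceil1+4A^2/\gamma^2\rceil q,\qquad\vartheta=K\{\log(nd)/n_1\}^{1/2}.$$
We show by induction that
$$\|\beta_{[k]}-\beta_0\|\le Aq^{1/2}\Lambda_k,\quad\text{and}\quad\beta_{[k]}\text{ has at most }s\text{ nonzero components}.\tag{A1}$$
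This holds at $k=0$ if $\Lambda\ge K/A$. For large $n$ we have $\vartheta s^{1/2}\le1/2$. Every completed step has $2B\rho^{-2k}\le n_1$, and hence $\vartheta\le K\rho^k$.

Assume (A1) and condition on the earlier steps. The gradient from one pair has mean $\nabla Q(\beta_{[k]};0)+e$, where the bias $e$ is zero for known probabilities. Let $e'$ retain the $s$ largest components of $e$ in modulus. By Lemma 1(iii), $\|e'\|\le C\vartheta s^{1/2}$, so each remaining component is at most $C\vartheta$ in modulus. For large $\Lambda$ these two bounds are at most $q^{1/2}\Lambda_k/4$ and $\Lambda_k/4$.

By Lemma 1, each component of a group average has variance at most $C\rho^{2k}$. For large $\Lambda$ it is within $\Lambda_k/4$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-B/8}\le(nd)^{-2}$. There are $d$ components and at most $n$ steps, so the total failure probability is at most $1/(nd)$.

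Outside this event, the vector thresholded in Step 4 differs by at most $\gamma\Lambda_k/2$ in each component from
$$y=\beta_{[k]}-\gamma\nabla Q(\beta_{[k]};0)-\gamma e'.$$
Integrating the Hessian along the segment from $\beta_0$ and using Lemma 2, we obtain
$$\|y-\beta_0\|\le\{(1-c_1/c_2)A+\gamma/4\}q^{1/2}\Lambda_k\le Aq^{1/2}\Lambda_k .$$

For $j\notin S$, the thresholded component has modulus at most $|y_j|$, and it vanishes unless $|y_j|>\gamma\Lambda_k/2$. At most $4A^2q/\gamma^2$ such components survive. For $j\in S$, the thresholded component is within $3\gamma\Lambda_k/2$ of $y_j$. Projection preserves the support and does not increase the error. Hence
$$\|\beta_{[k+1]}-\beta_0\|\le\{(1-c_1/c_2)A+2\gamma\}q^{1/2}\Lambda_k=Aq^{1/2}\Lambda_{k+1},$$
which completes the induction.

At the stopping index $k$,
$$n_1<2B\sum_{m\le k}\lceil\rho^{-2m}\rceil\le CB\rho^{-2k}.$$
Thus $q^{1/2}\Lambda_k\le Cr_n$, and the theorem follows from (A1). □

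*Proof of Theorem* 2. Condition on an initial estimator satisfying the conclusions of Theorem 1. Since $r_n=o(\lambda^{1/2})$, for large $n$ we have $S\subset J$ and
$$\tau_j=0\quad(j\in S),\qquad\lambda\tau_j\ge\lambda/(2Cr_n)\quad(j\in J\setminus S).\tag{A2}$$
All vectors and matrices below are restricted to $J$. We use the inequality $q\le nr_n^2$, and the fact that a second-order $U$-statistic has variance at most $C/n$ times the second moment of its kernel. By Lemma 1(ii), the first and second directional derivatives of $Q_{12}$ are Lipschitz in $(\beta,\alpha)$, in $L^2$, on bounded sets.

Consequently $E\hat G-G$ has operator norm $O(r_n)$. The Frobenius norm of $\hat G-E\hat G$ is $O_p(qn^{-1/2})=o_p(1)$. With probability tending to one, therefore, the eigenvalues of $\hat G$ lie in $[c_1/2,2c_2]$. Applying the variance bound to each component of $\hat Gu$ also gives
$$\|(\hat G-G)u\|=O_p(r_n).\tag{A3}$$

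Let $U$ be the average of $\nabla Q_{il}(\beta_0;\beta_0)$ over pairs. It has mean zero, so $\|U\|=O_p\{(q/n)^{1/2}\}=O_p(r_n)$. We claim that
$$\|\hat g+\hat G(\beta_0-\tilde\beta)-U\|=O_p(r_n^2).\tag{A4}$$
Each component of the kernel of this $U$-statistic has $L^2$ norm $O(r_n)$. Its fluctuation therefore has norm $O_p\{r_n(q/n)^{1/2}\}$. By Taylor's theorem and the bound on third derivatives, its mean is $\nabla Q(\beta_0;\tilde\beta)+O(r_n^2)$. The first term vanishes by Lemma 2, proving (A4).

(i) By (A4), the smooth part of (4) has gradient $U+\hat G(\beta-\beta_0)+O_p(r_n^2)$, with a remainder that does not depend on $\beta$. Let $\beta^*$ minimise this part over vectors supported on $S$. Then $\beta^*-\beta_0$ and the gradient at $\beta^*$ both have norm $O_p(r_n)$. By (A2) and $\lambda/r_n^2\to\infty$, the vector $\beta^*$ satisfies the optimality conditions of (4) with probability tending to one. Strict convexity gives $\hat\beta=\beta^*$, and its components in $S$ are nonzero.

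(ii) Multiply the gradient equation on $S$ by $u^{\rm T}$ and use (A3). This gives
$$\omega^{\rm T}(\hat\beta_S-\beta_{0S})=-u^{\rm T}U+O_p(r_n^2)=-\frac1{n_2}\sum_i\varphi_i+o_p(n^{-1/2}).$$
The second equality is Hoeffding's decomposition, whose degenerate part is $O_p(1/n)$. Lemma 1 gives $E\varphi_1^4\le C$. By Lyapunov's theorem, it remains only to bound $\nu_n$ below.

Let $Y_i(t)=I(\tilde T_i\ge t)$, let $M_i(t)$ be the counting process martingale of subject $i$, and put $\chi_i=u^{\rm T}(z_i-Ez_i)M_i(\infty)$. Then $E\chi_i^2\le C\|u\|^2$. Given $\mathcal F_{10}$ and $\mathcal F_{20}$, the mean of $u^{\rm T}(\nabla Q_{12}+\nabla Q_{21})$ is
$$\tfrac12u^{\rm T}x\,w(\beta_0^{\rm T}x)e^{(\eta_1+\eta_2)/2}\Big(\int Y_2e^{-\eta_1}dM_1-\int Y_1e^{-\eta_2}dM_2\Big),$$
since the two compensators cancel. Given $z_1$ and $z_2$, the last factor has covariance $\Gamma$ with $M_1(\infty)$ and $-\Gamma$ with $M_2(\infty)$. Multiplying by $\chi_1+\chi_2$ and taking expectations gives $2E(\varphi_1\chi_1)=-2u^{\rm T}Gu$. Hence $\nu_n\ge u^{\rm T}Gu/(C\|u\|)$, which is bounded away from zero.

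(iii) Put $\hat u=\hat G_{SS}^{-1}\omega$. By (A3), $\|\hat u-u\|=O_p(r_n)$. Also $n_2^{-1}\sum_i\|\psi_i\|^2=O_p(q)$ and $qr_n^2\le nr_n^4\to0$. We may therefore replace $\hat u$ by $u$ in (5). Finally, $E(u^{\rm T}\psi_i-\varphi_i)^2=O(r_n^2+n^{-1})$, and $n_2^{-1}\sum_i\varphi_i^2-\nu_n^2\to0$ in probability by the fourth moment bound. □

*Proof of Theorem* 3. In this proof $C$ depends only on $K$. Put $\theta=1/2+\iota\xi$ and $a=\theta\beta_0+tu/2$, and define the real random variables
$$V_-=\partial_tE_\xi\{e^{a^{\rm T}x}P_1(-a)\}\big|_{t=0},\qquad V_+=\partial_tE_\xi\{e^{a^{\rm T}x}P_2(a)\}\big|_{t=0}.$$
In each of the two terms of $\varphi_1$, integrate out the other subject's recording indicators using Lemma 1(i). Jensen's inequality and exchangeability give $\nu_n\le\|V_-\|_2+\|V_+\|_2$.

(i) Apply Cauchy's formula on the circle $|t|=p$. By (B) and Lemma 1(i),
$$EV_\pm^2\le Cp^{-2}\exp\sum_jf\{(|\beta_{0j}|+p|u_j|)/2\},\qquad f(y)=\log\{1+\kappa(e^y-1)^2\}.$$
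On the relevant bounded interval, $0\le f'(y)\le C\kappa y$. Removing the terms $p|u_j|$ thus changes the sum by at most
$$C\kappa p\sum_j(|\beta_{0j}|+|u_j|)|u_j|\le C .$$
This proves (i).

(ii) Let $\xi'$ be an independent copy of $\xi$, with corresponding $\theta'$, $t'$ and $a'$. The indicators are now independent, so
$$E\{P_i(a)P_i(a')\mid\mathcal F_{i0}\}=\prod_j\{1+\kappa(1-e^{-a_jz_{ij}})(1-e^{-a_j'z_{ij}})\}.$$
Near the origin, the logarithm of the $j$th factor is $\kappa z_{ij}^2a_ja_j'$ plus an analytic remainder vanishing to third order.

Fix $p$ and the law of $\xi$. At $t=t'=0$, the sum of the remainders, its first derivatives and its mixed derivative have respective orders
$$\sum_j|\beta_{0j}|^3,\qquad\sum_j|u_j|\beta_{0j}^2,\qquad\sum_ju_j^2|\beta_{0j}| .$$
All three tend to zero. The product may therefore be replaced by $\exp(a^{\rm T}Da')$, where $D=\kappa\,{\rm diag}(z_{ij}^2)$. The same holds with both signs reversed. Differentiating in $t$ and $t'$, we find
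$$4EV_\pm^2=E\,E_{\xi,\xi'}\big[\{(u^{\rm T}x+A_1\theta)(u^{\rm T}x+A_1\theta')+A_2\}e^{(\theta+\theta')y+A_0\theta\theta'}\big]+o(1).\tag{A5}$$
Here $y=\beta_0^{\rm T}x$ and $A_0=\beta_0^{\rm T}D\beta_0\in[0,\kappa b^2]$. The quantities $A_1=u^{\rm T}D\beta_0$ and $A_2=u^{\rm T}Du$ are at most $C/p$ in modulus.

We first bound the inner expectation in (A5) when $\xi$ is $N(0,1/v)$, with $v=\kappa b^2+1/c_0$. Since $A_0<v$, both contours of integration can be shifted by $\iota/4$. This changes $\theta$ to $1/4+\iota\xi$, changes $\theta'$ likewise, and multiplies the modulus of each normal density by $e^{v/32}$. The inner expectation is consequently at most
$$Cp^{-2}(1+|u^{\rm T}x|)^2e^{y/2+(A_0+v)/16}\,E\{(1+\xi^2+\xi'^2)e^{A_0(\xi^2+\xi'^2)/2}\}.$$
As $v-A_0\ge1$, the last expectation is at most $3v$. Also $v\le C/p$ and $(A_0+v)/16\le\kappa b^2/8+C$. By (B), the main term of (A5) is at most $Cp^{-3}\exp(\kappa b^2/8)$.

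To obtain a finitely supported law, round the normal variable towards zero to a multiple of $1/M$ in $[-M,M]$. This preserves symmetry and $E\xi^2\le c_0$. The gradient in $(\xi,\xi')$ of the integrand in (A5) is bounded by a constant, independent of $n$, times
$$(1+|u^{\rm T}x|)^2(1+|y|)e^y(1+|\xi|+|\xi'|)^3e^{\kappa b^2(\xi^2+\xi'^2)/2}.$$
By (B) and dominated convergence, the effect of rounding tends to zero as $M\to\infty$, uniformly in $n$. Fix $M$ so that this effect is at most one, and then let $n\to\infty$ in (A5). □

## Appendix 2

### *Proof of Theorem 4*

We construct a change in the covariate distribution that almost conceals a change in $\beta_{01}$. The subject index is dropped, so that $z_j$ now denotes the $j$th covariate.

*Step* 1: *a family of models.* Let $h_0\equiv1$ and censor all subjects at time 1. Put $\eta=bq^{-1/2}\sum_{j=2}^qz_j$, and let $H$ be a bounded continuous function, chosen below. In model $t$, the covariates have density $1+tz_1H(\eta)$ relative to the uniform law on $\{-1,1\}^d$. The linear predictor is $\eta+\beta_1z_1$, where $\beta_1=bq^{-1/2}+t$.

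We use only $t\le0$ with $t=O(n^{-1/2})$. For large $n$, the density lies in $[1/2,2]$ and $\beta_1$ lies in the stated interval. Condition (B) follows from the corresponding bound for independent signs. The covariance matrix has eigenvalues at least $1/2$, and the probability of failure before time 1 is at least $(1-e^{-1})/4$. The criterion in §2 gives (C).

Write $Y=(\tilde T,\delta)$. Let $\mu$ be Lebesgue measure on $(0,1)\times\{1\}$ plus a unit mass at $(1,0)$. Relative to the uniform law and $\mu$, the density of $(z,Y)$ and its score in $t$ are
$$f_t=\{1+tz_1H(\eta)\}\exp\{\delta(\eta+\beta_1z_1)-\tilde Te^{\eta+\beta_1z_1}\},$$
$$\dot\ell_t=z_1\Big\{\frac{H(\eta)}{1+tz_1H(\eta)}+\delta-\tilde Te^{\eta+\beta_1z_1}\Big\}.$$

*Step* 2: *the limiting information.* Reveal $z_1$ for every subject, which can only help an estimator. Split $\eta=\eta_o+\eta_m$ into its recorded and missing parts. Let $E_m$ denote averaging over the missing signs under the uniform law. The Fisher information in one subject is
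$$I_n(t)=E\int\frac{\{E_m(\dot\ell_tf_t)\}^2}{E_mf_t}\,d\mu,\tag{A6}$$
where the outer expectation is over the indicators and uniformly distributed recorded signs.

Under this law $\eta_o$ converges in distribution to $N(0,b^2p)$, and the missing fraction converges in probability to $1-p$. Whenever that fraction converges to $1-p$, the conditional law of $\eta_m$ converges to $N\{0,b^2(1-p)\}$. Both sums are uniformly sub-Gaussian.

As $t\to0$ and $q\to\infty$, the functions $f_t$ and $\dot\ell_tf_t$ converge locally uniformly in $\eta$ and grow at most exponentially. The numerator and denominator in (A6) thus converge along convergent sequences of $\eta_o$ and the missing fraction, and the denominator has a positive limit. By the Cauchy–Schwarz inequality, the ratio is at most $E_m(\dot\ell_t^2f_t)\le C_He^{3|\eta_o|}$, which is uniformly integrable. Therefore, along any sequence $t\to0$,
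$$I_n(t)\to I(H)=E\big[E\{H(\eta)+M\mid\eta_o,Y\}^2\big],\qquad M=\delta-\tilde Te^\eta.\tag{A7}$$
On the right, $\eta_o$ and $\eta_m$ are independent normal variables with the variances above. Given them, $Y$ has density $\exp(\delta\eta-\tilde Te^\eta)$.

*Step* 3: *the choice of $H$.* In this limiting model put $W=\eta_o/\{b^2(1-p)\}$, and let $[y]=\lfloor y+1/2\rfloor$ denote the nearest integer. We claim that
$$\inf_HI(H)\le E([W]^2).\tag{A8}$$
The argument is suggested by the conditional scores of Stefanski & Carroll (1987), in which the response shifts an error-prone covariate by a fixed amount.

Let $\psi=\psi(W,Y)$ be the residual from the $L^2$ projection of $E(M|W,Y)$ on to the closure of the space of functions $E\{H(\eta)|W,Y\}$. Then
$$E(\psi\mid\eta)=0,\qquad\inf_HI(H)=E\psi^2=E(\psi M).$$
Given $\eta$, the density of $(W,Y)$ is proportional to
$$g(W)\exp\{(W+\delta)\eta-\tilde Te^\eta\},$$
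where $g$ is a normal density not depending on $\eta$.

For fixed $\eta$, the factor $\exp(\delta\eta-\tilde Te^\eta)$ is bounded away from zero. Since $\psi$ is integrable, $\iint|\psi|g(W)e^{W\eta}\,dW\,d\mu$ is finite for almost every $\eta$, and hence by convexity for every $\eta$. We can therefore define a finite signed measure $\mathfrak m$ on the real line by
$$\int\phi\,d\mathfrak m=\sum_{k\ge0}\iint\phi(W+\delta+k)\,\psi(W,Y)\,g(W)\frac{(-\tilde T)^k}{k!}\,dW\,d\mu .$$
The right side converges absolutely for every measurable $\phi$ of at most exponential growth.

Taking $\phi(y)=e^{y\eta}$ gives a multiple of $E(\psi|\eta)$, which is zero. The Laplace transform of $\mathfrak m$ thus vanishes, and so $\mathfrak m=0$.

Now take $\phi(y)=[y]e^{y\eta}$. Because $\delta+k$ is an integer, $[W+\delta+k]=[W]+\delta+k$. Summing over $k$ gives
$$E\{\psi\,([W]+\delta-\tilde Te^\eta)\mid\eta\}=0 .$$
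Hence $E\psi^2=E(\psi M)=-E(\psi[W])$, and the Cauchy–Schwarz inequality proves (A8).

The variable $W$ is centred normal with variance $\varsigma^2=p/\{b^2(1-p)^2\}\le2/b^2$. Moreover $\varsigma^{-2}\ge\kappa b^2-b^2$. Thus
$$E([W]^2)\le4E\{W^2I(|W|\ge1/2)\}\le4(\varsigma+\varsigma^2)e^{-1/(8\varsigma^2)}<I^*,$$
where $I^*=C_b\exp(-\kappa b^2/8)$ and $C_b$ depends only on $b$. Fix $H$ with $I(H)<I^*$.

*Step* 4: *two models.* Put $t_n=(nI^*)^{-1/2}$, and take the models $t=0$ and $t=-t_n$. By (A7), $I_n(t)\le I^*$ throughout $[-t_n,0]$ for large $n$. The $L^2$ distance between the square roots of their one-subject densities is therefore at most $t_n(I^*)^{1/2}/2=1/(2n^{1/2})$.

The square of this distance is subadditive over independent subjects, and the distance bounds total variation. The two sample distributions are consequently within $1/2$ in total variation. The events $|\check\beta_1-\beta_{01}|<t_n/2$ for the two models are disjoint, so one of them has probability at most $3/4$ under its own model. The theorem follows with $c=1/(4C_b)$. □
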